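# Hidden Boundary Integrals in Functional Gradient Flows: What ReLU Networks Learn Instead of the Wasserstein Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient flows for constrained sampling fit a neural velocity field to a Stein objective that contains an integral over the boundary of the domain. A ReLU or leaky ReLU network has boundaries of its own, between its linear regions, and backpropagation drops the integrals over them. We ask what is learned as a result. For generic densities, we prove an error floor for gradient training that is uniform over all depths, widths and initializations. It also applies to unconstrained flows and to implicit score matching. For wide networks of any depth, we compute the bias exactly and show that it vanishes for no density, including the target. The trained network replaces the derivative in the score by a smoothing operator. In even dimensions, training drives its own objective to $+\infty$. For one hidden layer, a band-wise estimate of the missing integrals restores consistency.

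## 1 Introduction

Many samplers for an unnormalized density $p^*$ move particles along the Wasserstein gradient $\nabla\log(p^*/p)$, where $p$ is their current law. The score of $p$ is unknown, but integration by parts gives a loss that depends on $p$ only through expectations. Functional gradient methods minimize this loss over neural networks [3, 6, 7].

On a constrained domain, integration by parts leaves a surface term. Zhang, Yu, Cheng and Zhang [19] estimate it from the particles in a thin band, which yields their constrained functional gradient flow (CFG). Their convergence theorem assumes that the trained network is close to the Wasserstein gradient in $L^2(p)$. Their implementation uses leaky ReLU networks.

Training involves a second integration by parts, applied to the derivative of the network in its parameters. That derivative jumps between linear regions, so every region contributes a surface term of the kind that CFG treats at the edge of the domain. Backpropagation omits all of these terms. Do they wash out with enough width, depth or training? If not, what does the network learn?

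In this paper, we show that they do not wash out, even with unlimited particles and an exact outer boundary integral.

- For generic $(p,p^*)$, the error has a positive lower bound that is independent of the architecture and the initialization (Theorem 5.1).
- For wide networks, we identify the bias and its long-time limit. It is never zero, and in even dimensions it diverges (Theorems 5.2 and 5.3).
- For one hidden layer, the band-wise idea of [19], applied inside the network, removes the bias (Proposition 5.4).

## 2 Related Work

It is known that differentiating a discontinuous integrand pointwise loses a surface term. Lee, Yu and Yang [15] correct for this in reparameterization gradients. Closest to our work, Rowan [17] traces the poor performance of ReLU networks on a one-dimensional Deep Ritz problem to Dirac terms missed by automatic differentiation, and observes numerically that training leaves the true solution. Esteve-Yagüe, Tsai and Osher [9] compute related interface terms for least-squares residuals.

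An incorrect gradient does not by itself prevent convergence. ReLU networks provably fit observed derivatives by least squares [5], where the computed gradient vanishes with the residual. They also admit training guarantees for denoising score matching [11], which has no divergence term. For the Stein objective [10] and implicit score matching [12], we know of no earlier proof of non-convergence and no description of the limit.

Our finite-width argument combines the homogeneity behind balancedness laws [8, 14] with a dilation of the input, as in the virial and Pohozaev identities. The wide limit uses the neural tangent kernel [13], arc-cosine kernels [4] and the Gaussian conditioning technique of [1]. The difference in smoothness between the tangent and covariance kernels of deep ReLU networks is studied in [2]. Our correction resembles the surrogate gradients of [16].

## 3 Background

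**Notations.** The domain $\Omega\subset\mathbb R^d$ is bounded, open and Lipschitz, with outer normal $\vec n$. The densities $p,p^*$ are positive and smooth on $\overline\Omega$. We write
$$s=\nabla\log p,\qquad s^*=\nabla\log p^*,\qquad v^*=s^*-s,\qquad \tilde x=(x,1).$$
The norm and inner product of $L^2(p)$ are $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$.

Lemma 4.1 and Theorem 5.1 also allow $\Omega=\mathbb R^d$. In that case boundary integrals are omitted, $p$ has all moments, and $s,s^*$ and their first two derivatives grow at most polynomially. Taking $s^*=0$ gives score matching.

### 3.1 Regularized Stein Discrepancy

The objective of [19] is
$$\mathcal L(v)=\int_\Omega p\Big(\tfrac12|v|^2-v\cdot s^*-\nabla\cdot v\Big)dx+\int_{\partial\Omega}p\,v\cdot\vec n\,dS=\tfrac12\|v-v^*\|_p^2-\tfrac12\|v^*\|_p^2 .$$
We study the inner loop of CFG, in which $p$ is fixed and the network is trained.

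### 3.2 Networks and Backpropagation

Fix $0\le\alpha<1$ and let $\sigma(z)=\sqrt{2/(1+\alpha^2)}\max(z,\alpha z)$. Assign to $\sigma'(0)$ any value between the two slopes. A network with $L\ge1$ hidden layers is
$$z^1=W^1x+b^1,\qquad z^{\ell+1}=r_\ell W^{\ell+1}\sigma(z^\ell)+b^{\ell+1},\qquad v_\theta=z^{L+1}.$$
The scales $r_\ell>0$ are fixed. Any bias may be omitted, and all remaining parameters $\theta$ are trained.

Backpropagation differentiates with the *gates* $D^\ell(x)=\operatorname{diag}\sigma'(z^\ell(x))$ held fixed. Let $J_\theta(x)$ be the input Jacobian obtained this way. It equals $Dv_\theta$ almost everywhere, because the gradient of a Lipschitz function vanishes almost everywhere on its zero set. The expected training direction is
$$G(\theta)=\int_\Omega p\big[(\partial_\theta v_\theta)^\top(v_\theta-s^*)-\partial_\theta\operatorname{tr}J_\theta\big]dx+\int_{\partial\Omega}p\,(\partial_\theta v_\theta)^\top\vec n\,dS,\tag{1}$$
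where $\partial_\theta$ also holds the gates fixed.

## 4 Main Method

We first exhibit the missing integrals. We then give an identity that measures their total effect without locating them.

### 4.1 The Hidden Boundary Integrals

Consider one hidden layer, $v_\theta=r\sum_iV_i\sigma(z_i)$ with $z_i=w_i\cdot x+b_i$. Then $\nabla\cdot v_\theta=r\sum_i(V_i\cdot w_i)\sigma'(z_i)$. Let $[\sigma']$ be the jump of $\sigma'$ at zero. Differentiating the mass of a half-space gives, for almost every $\theta$,
$$\nabla_{(w_i,b_i)}\mathcal L(v_\theta)=G_{(w_i,b_i)}-r[\sigma']\frac{V_i\cdot w_i}{|w_i|}\int_{\Omega\cap\{z_i=0\}}p\,\tilde x\,dS .$$
Replacing the surface by a band, as [19] does for $\partial\Omega$, suggests the corrected direction
$$G^h_{(w_i,b_i)}=G_{(w_i,b_i)}-\frac{r[\sigma']}{2h}(V_i\cdot w_i)\,\mathbb E_p\big[\mathbf 1_{\{|z_i|\le h\}}\tilde x\big],\qquad G^h_{V_i}=G_{V_i}.\tag{2}$$

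### 4.2 A Dilation Identity

In a deep network the activation boundaries are complicated. However, a linear change of the input moves them all at once, and it only changes $W^1$. This leads to the symmetric matrix
$$\Lambda=\operatorname{Sym}\,\mathbb E_p\Big[x\otimes\nabla\Delta\log\frac{p^*}{p}\Big].$$
With $e=v_\theta-v^*$, define
$$\operatorname{Err}(\theta)=\int_\Omega p\,(1+|x||s|)\,|e|^2dx+\int_{\partial\Omega}p\big(|e|^2+|J_\theta-Dv^*|^2\big)dS .$$
Wide shallow networks can make $\operatorname{Err}$ arbitrarily small: approximate $v^*$ by a sum of smooth ridge functions and interpolate each one piecewise linearly.

**Lemma 4.1.** *For every network and every symmetric matrix $A$ with $\|A\|_{\rm op}\le1$,*
$$\big|\langle G_{W^1},W^1A\rangle-\operatorname{tr}(A\Lambda)\big|+\Big|\sum_\ell\langle G_{b^\ell},b^\ell\rangle+\operatorname{tr}\Lambda\Big|\le C_0\big(\operatorname{Err}^{1/2}+\operatorname{Err}\big),$$
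*where $C_0$ depends only on $\Omega,p,p^*$.*

If $\Lambda\ne0$, an accurate network must therefore lose squared norm at a fixed rate, either from its first layer or from its biases. This cannot continue indefinitely.

## 5 Theoretical Analysis

We begin with arbitrary finite networks. Let $\theta_{k+1}=\theta_k-\eta_k\widehat G_k$, with deterministic steps $\eta_k>0$ and $\mathbb E[\widehat G_k\mid\theta_0,\dots,\theta_k]=G(\theta_k)$.

**Theorem 5.1.** *Suppose $\Lambda\neq0$. There are $c,C>0$, depending only on $\Omega,p,p^*$, such that for every architecture, every initialization and every $T\ge1$,*
$$\frac{\sum_{k<T}\eta_k\,\mathbb E\operatorname{Err}(\theta_k)}{\sum_{k<T}\eta_k}\ \ge\ c-C\,\frac{\mathbb E|\theta_0|^2+\sum_{k<T}\eta_k^2\,\mathbb E|\widehat G_k|^2}{\sum_{k<T}\eta_k}.$$
*Every solution of $\dot\theta=-G(\theta)$ satisfies $\frac1T\int_0^T\operatorname{Err}(\theta_t)\,dt\ge c-C|\theta_0|^2/T$. Every zero of $G$ has $\operatorname{Err}\ge c$.*

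*If $\Omega=\mathbb R^d$, $\operatorname{tr}\Lambda>0$ and $x\cdot s$ is bounded above, then $\operatorname{Err}$ may be replaced by $\|v_\theta-v^*\|_p^2$.*

The subtracted fraction tends to zero when $\eta_k\to0$, $\sum\eta_k=\infty$ and the gradients have bounded second moments. The hypothesis is generic: for fixed $p$, the matrix $\Lambda$ is a nonconstant affine function of $\log p^*$.

We next determine what is learned on a bounded domain, with no condition on $\Lambda$. In the *wide setting*, all hidden layers have width $m$, $r_\ell=m^{-1/2}$, only the first layer has biases, and the entries of $\theta_0$ are independent standard Gaussians. Training is $\theta_{k+1}=\theta_k-\eta G(\theta_k)$.

Put $\rho(x)=|\tilde x|$, $\hat x=\tilde x/\rho(x)$ and $a=\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}$. On $[-1,1]$ define
$$\kappa(t)=t+a\big(\sqrt{1-t^2}-t\arccos t\big),\qquad\kappa_0(t)=t,\qquad\kappa_{\ell+1}=\kappa\circ\kappa_\ell,$$
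$$q_\ell=\prod_{j=\ell}^{L-1}\kappa'\circ\kappa_j,\qquad\vartheta=\sum_{\ell=0}^L\kappa_\ell q_\ell,\qquad\psi(t)=\int_0^t\sum_{\ell=0}^L\kappa_\ell q_\ell' .$$
Write $T_f\nu(x)=\int f(\hat x\cdot\hat y)\,d\nu(y)$, extending functions on $\Omega$ by zero. Let
$$\mu=\nabla(\rho p\mathbf 1_\Omega)=\nabla(\rho p)\,dx|_\Omega-\rho p\,\vec n\,dS|_{\partial\Omega},$$
$$Kw=\rho\,T_\vartheta(\rho pw),\qquad\xi=\rho\,T_\psi\mu,\qquad\beta_k=\eta\sum_{i<k}(I-\eta K)^i\xi .$$
Here $K$ is the neural tangent operator on $L^2(p)$. We assume $0<\eta\le1/\|K\|$.

**Theorem 5.2.** *In the wide setting, for each fixed $k$,*
$$\big\|v_{\theta_k}-v^*-(I-\eta K)^k(v_{\theta_0}-v^*)-\beta_k\big\|_p\to0$$
*in probability as $m\to\infty$. Moreover, for every $\epsilon>0$,*
$$\lim_{k\to\infty}\limsup_{m\to\infty}\mathbb P\big(\|v_{\theta_k}-v^*-\beta_k\|_p>\epsilon\big)=0.$$

Thus $\beta_k$ is the bias of the trained field. To interpret its limit, note that the correct field is
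$$v^*=\nabla\log(\rho p^*)-\frac{\nabla(\rho p)}{\rho p}.$$

**Theorem 5.3.** *The following hold for every $p$, $p^*$ and $L$.*

*(i) We have $\xi\neq0$. The norm $\|\beta_k\|_p$ is nondecreasing, and its limit is at least $\|\xi\|_p/\|K\|$. For each $k\ge1$ and all but finitely many $\eta$, the bias moves mass: $\int_\Omega p\,\beta_k\cdot\nabla\phi\ne0$ for some $\phi\in C^\infty(\overline\Omega)$.*

*(ii) There is a continuous linear operator $\mathcal R:L^2(\Omega)\to H^1_{\rm loc}(\Omega;\mathbb R^d)$, depending only on $\Omega,L,\alpha$, such that*
$$v^*+\beta_k\ \longrightarrow\ \nabla\log(\rho p^*)-\frac{\mathcal Rp}{\rho p}\qquad\text{in distributions on }\Omega .$$

*(iii) If $d$ is even and $\partial\Omega$ is smooth near one of its points, then there is $c>0$ such that, for all large $k$,*
$$\|\beta_k\|_p^2\ge c\,(\eta k)^{1/(d+1)}.$$
*In particular, $\mathcal L(v^*+\beta_k)\to+\infty$.*

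By (ii), where the score differentiates $p$, the network applies an operator that gains a derivative. For one hidden layer, restoring the missing integrals is enough to remove this failure.

**Proposition 5.4.** *In the wide setting with $L=1$, train with $G^h$ from (2). Then Theorem 5.2 holds with a bias $\beta_k^h$ satisfying $\|\beta_k^h\|_p\le Ch\eta k$. Hence $\|v_{\theta_k}-v^*\|_p\to0$ in probability if first $m\to\infty$, and then $k\to\infty$ with $hk\to0$.*

The proofs are in Appendix A.

## 6 Examples

**A Gaussian target.** Let $p^*$ be Gaussian and $p\propto e^{-|x|^4}$, both restricted to $\Omega$. Then $\Lambda=8(d+2)\mathbb E_p[xx^\top]$ is positive definite, so Theorem 5.1 applies. On $\mathbb R^d$ it gives a floor in $L^2(p)$. The same holds with $s^*=0$. Thus the stationary points of backpropagation for implicit score matching, over all the architectures above, stay a fixed $L^2(p)$ distance from this score.

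**Particles already at the target.** Take the planar ring or block of [19], with $p=p^*$. The correct velocity is zero. By Theorem 5.3(iii), the squared norm of the limiting learned velocity grows at least like $k^{1/3}$.

**Fine structure.** Let $p\propto2+\sin(\lambda x_1)$, so that $\|v^*\|_p\asymp\lambda$. On each $U\Subset\Omega$, the limit field in Theorem 5.3(ii) is bounded in $L^2(U)$ uniformly in $\lambda$. Weak lower semicontinuity gives $\lim_k\|\beta_k\|_p\ge\|v^*\mathbf 1_U\|_p-C_U$. Since $\|v^*\mathbf 1_U\|_p^2/\|v^*\|_p^2\to|U|/|\Omega|$, exhausting $\Omega$ yields
$$\liminf_{\lambda\to\infty}\ \lim_{k\to\infty}\frac{\|\beta_k\|_p}{\|v^*\|_p}\ge1 .$$
The trained field is asymptotically no more accurate than the zero field.

## 7 Conclusion

The boundary integral of constrained functional gradient flows has counterparts inside a piecewise linear network. Omitting them produces an error that width, depth and training time do not remove. In the wide limit, it replaces differentiation by smoothing and can make the objective diverge. The accuracy assumed in existing convergence theorems therefore cannot be justified by the expressiveness of these networks alone.

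## References

[1] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[2] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[3] Z. Cheng, S. Zhang, L. Yu, C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. NeurIPS, 2023.

[4] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[5] J. Cocola, P. Hand. Global convergence of Sobolev training for overparameterized neural networks. LOD, 2020.

[6] L. di Langosco, V. Fortuin, H. Strathmann. Neural variational gradient descent. Preprint, 2021.

[7] H. Dong, X. Wang, Y. Lin, T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. ICLR, 2023.

[8] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

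[9] C. Esteve-Yagüe, R. Tsai, S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.

[10] W. Grathwohl, K.-C. Wang, J.-H. Jacobsen, D. Duvenaud, R. Zemel. Learning the Stein discrepancy for training and evaluating energy-based models without sampling. ICML, 2020.

[11] Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: optimization and generalization. ICLR, 2024.

[12] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[13] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[14] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[15] W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. NeurIPS, 2018.

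[16] E. Neftci, H. Mostafa, F. Zenke. Surrogate gradient learning in spiking neural networks. IEEE Signal Processing Magazine, 2019.

[17] C. Rowan. On the failure of ReLU activation for physics-informed machine learning. arXiv:2512.11184, 2025.

[18] M. Taylor. *Partial Differential Equations II*, 2nd ed. Springer, 2011.

[19] S. Zhang, L. Yu, Z. Cheng, C. Zhang. Functional gradient flows for constrained sampling. NeurIPS, 2024. arXiv:2410.23170.

## A Proofs

### A.1 Proof of Lemma 4.1

With the gates fixed, $J_\theta=BW^1$ for a matrix $B$ that involves neither $W^1$ nor the biases. The offset $v_\theta-J_\theta x$ is linear in the biases and does not involve $W^1$. Varying $W^1$ in the direction $W^1A$ therefore varies $J_\theta$ by $J_\theta A$ and $v_\theta$ by $J_\theta Ax$. By (1),
$$\langle G_{W^1},W^1A\rangle=\int_\Omega p\big[(v_\theta-s^*)\cdot J_\theta Ax-\operatorname{tr}(J_\theta A)\big]+\int_{\partial\Omega}p\,\vec n\cdot J_\theta Ax .\tag{3}$$

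Replace $(v_\theta,J_\theta)$ by $(v^*,Dv^*)$ on the right. Since $p(v^*-s^*)=-\nabla p$, the divergence theorem turns the result into
$$\int_\Omega p\big[\nabla\cdot(Dv^*Ax)-\operatorname{tr}(Dv^*A)\big]=\int_\Omega p\,Ax\cdot\nabla(\nabla\cdot v^*)=\operatorname{tr}(A\Lambda).$$
Since $v_\theta-s^*=e-s$, subtracting this from (3) leaves
$$\int_\Omega p\Big[e\cdot Dv^*Ax+\tfrac12Ax\cdot\nabla|e|^2-s\cdot De\,Ax-\nabla\cdot(Ae)\Big]+\int_{\partial\Omega}p\,\vec n\cdot(J_\theta-Dv^*)Ax .$$
The only quadratic term is a total derivative, so integration by parts removes every interior derivative of $e$. With $F_A=(Dv^*+Ds+ss^\top)Ax+(\operatorname{tr}A)s+As$, we obtain
$$\begin{aligned}\langle G_{W^1},W^1A\rangle-\operatorname{tr}(A\Lambda)={}&\langle e,F_A\rangle_p-\tfrac12\int_\Omega p\,|e|^2(\operatorname{tr}A+s\cdot Ax)\\&+\int_{\partial\Omega}p\Big[\big(\tfrac12|e|^2-e\cdot s\big)Ax-Ae+(J_\theta-Dv^*)Ax\Big]\cdot\vec n .\end{aligned}\tag{4}$$
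On $\mathbb R^d$, the growth assumptions put the fields being integrated by parts in $W^{1,1}$, so there are no terms at infinity. Cauchy–Schwarz bounds (4) by $C(\operatorname{Err}^{1/2}+\operatorname{Err})$.

Next, scaling $W^1$ and all biases by a common factor scales $v_\theta$ and $J_\theta$ by that factor. Hence
$$\langle G_{W^1},W^1\rangle+\sum_\ell\langle G_{b^\ell},b^\ell\rangle=\int_\Omega p\big[(v_\theta-s^*)\cdot v_\theta-\nabla\cdot v_\theta\big]+\int_{\partial\Omega}p\,v_\theta\cdot\vec n=\langle e,v^*+e\rangle_p .$$
Combining this with (4) for $A=I$ gives the second estimate. ∎

### A.2 Proof of Theorem 5.1

We choose an orthogonal projection $P$ on parameter space.

- If $\Lambda$ has an eigenvalue $\gamma>0$ with unit eigenvector $u$, let $P$ send $W^1$ to $W^1uu^\top$ and all other parameters to zero.
- Otherwise $\gamma:=-\operatorname{tr}\Lambda>0$, because $\Lambda\ne0$. Let $P$ be the projection onto the biases.

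In both cases, Lemma 4.1 and Young's inequality give
$$\langle P\theta,G(\theta)\rangle\ge\frac\gamma2-C_1\operatorname{Err}(\theta),\qquad C_1=C_0+\frac{C_0^2}{2\gamma}.\tag{5}$$
We may assume that the expectations in the theorem are finite. Expanding one step,
$$\mathbb E|P\theta_{k+1}|^2\le\mathbb E|P\theta_k|^2-\gamma\eta_k+2C_1\eta_k\,\mathbb E\operatorname{Err}(\theta_k)+\eta_k^2\,\mathbb E|\widehat G_k|^2 .$$
Summing and using $|P\theta_T|^2\ge0$ proves the first claim with $c=\gamma/(2C_1)$ and $C=1/(2C_1)$. For the flow, integrate $\frac d{dt}|P\theta|^2=-2\langle P\theta,G\rangle$. For a zero of $G$, use (5) directly.

For the last assertion, take $A=I$ in (4). Its right side is at least $-C(\|e\|_p+\|e\|_p^2)$. Repeat the argument with $P$ the projection onto $W^1$ and $\gamma=\operatorname{tr}\Lambda$. ∎

### A.3 Properties of the Kernels

Let $\chi=\vartheta-\psi$. For finite measures, write $(\nu,\nu')_f=\int T_f\nu\cdot d\nu'$ and $\|\nu\|_f^2=(\nu,\nu)_f$. Let $\omega(x,y)=\arccos(\hat x\cdot\hat y)$. This is the spherical distance pulled back to $\mathbb R^d$, and $\omega^2$ is smooth.

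We use the following standard facts [18, Chapter 7]. Suppose a kernel is smooth off the diagonal and equals $A+B\omega^j$ near it, with $A,B$ smooth and $j$ a positive odd integer. Then its operator $T$ is pseudodifferential of order $-(d+j)$, so it maps $H^r_{\rm comp}$ continuously to $H^{r+d+j}_{\rm loc}$. It is elliptic if $B$ does not vanish on the diagonal. In that case, for $\nu\in H^{-N}$ supported in a fixed compact set and bounded open sets $U\Subset U'$,
$$\|\nu\|_{H^r(U)}\le C\big(\|T\nu\|_{H^{r+d+j}(U')}+\|\nu\|_{H^{-N}}\big).\tag{6}$$

**Lemma A.1.**

*(a) The kernels of $T_\vartheta$ and $T_\psi$ are locally Lipschitz, and these operators are elliptic of order $-(d+1)$. The operator $T_\chi$ has order $-(d+3)$.*

*(b) Every nonzero finite measure $\nu$ on $\overline\Omega$ satisfies $0<\|\nu\|_\psi\le\|\nu\|_\vartheta$.*

*(c) Every $\nu\in L^2(\Omega)$ satisfies $\|\nu\|_{H^{-d-1}(\mathbb R^d)}\le C\|\nu\|_\vartheta$.*

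*Proof.* The chain rule gives $\kappa_\ell'q_\ell=\kappa_L'$. Therefore
$$\chi'=(L+1)\kappa_L',\qquad\chi(0)=\vartheta(0).\tag{7}$$

(a) We have $\kappa(\cos\omega)=\cos\omega+a(\sin\omega-\omega\cos\omega)=1-\omega^2/2+O(\omega^3)$. By induction, for small $\omega\ge0$, $\kappa_\ell(\cos\omega)=\cos\omega_\ell$ with a convergent power series $\omega_\ell=\omega+O(\omega^2)$. Also $\kappa'(\cos\omega_j)=1-a\omega_j$.

So $\vartheta(\cos\omega)$ is a power series in $\omega$ with linear coefficient $-aL(L+1)/2\ne0$. By (7), $\chi(\cos\omega)$ has no linear term. Splitting these series into even and odd parts gives the required forms, with $j=1$ for $\vartheta,\psi$ and $j=3$ for $\chi$. Off the diagonal, every $\kappa_\ell$ takes values in $(-1,1)$, so the kernels are smooth there.

(b) We have $\kappa(0)=a$, $\kappa'(0)\ge\frac12$ and $\kappa''(t)=a(1-t^2)^{-1/2}$. Hence $\kappa$, $\kappa_\ell$, $q_\ell$, $\psi$ and, by (7), $\chi$ have nonnegative Taylor coefficients. Those of $\psi$ and $\chi$ together sum to $\vartheta(1)=L+1$. Both kernels are therefore positive semidefinite, which gives $\|\nu\|_\psi\le\|\nu\|_\vartheta$.

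The term $\kappa_0q_0'$ of $\psi'$ dominates a positive multiple of $t\kappa''(t)$ coefficient by coefficient. So $\psi$ has a positive coefficient at $t^{2j}$ for every $j\ge1$. On the sphere, every even polynomial $Q$ agrees with a homogeneous one of positive even degree. It follows that
$$\Big|\int Q(\hat x)\,d\nu\Big|\le C_Q\|\nu\|_\psi .\tag{8}$$
Every test function on $\mathbb R^d$ extends to a smooth even function on the sphere, which is a $C^\infty$ limit of even polynomials. Thus a compactly supported distribution that annihilates all $Q(\hat x)$ is zero. This proves (b).

(c) By Cauchy–Schwarz, $|T_\vartheta\nu|\le\sqrt{L+1}\,\|\nu\|_\vartheta$ on all of $\mathbb R^d$. Applying (6) on a ball containing $\overline\Omega$ gives
$$\|\nu\|_{H^{-d-1}}\le C\big(\|\nu\|_\vartheta+\|\nu\|_{H^{-d-2}}\big).$$
If (c) failed, there would be $\nu_i$ with $\|\nu_i\|_{H^{-d-1}}=1$ and $\|\nu_i\|_\vartheta\to0$. By Rellich's theorem, a subsequence converges in $H^{-d-2}$. The limit is nonzero by the last display, but it is zero by (8). ∎

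Since $\langle w,Kw\rangle_p=\|\rho pw\|_\vartheta^2$, the self-adjoint operator $K$ is positive and injective. Consequently $(I-\eta K)^k$ is a contraction and tends to zero strongly.

### A.4 Proof of Theorem 5.2

Absorb $b^1$ into $W^1$ as a last column. For $u\in\mathbb R^{d+1}$, define forward and backward vectors
$$f^0(y,u)=u,\qquad f^\ell(y,u)=m^{-1/2}D^\ell(y)W^\ell f^{\ell-1}(y,u),$$
$$g_i^{L+1}=\mathbf e_i,\qquad g_i^\ell(y)=m^{-1/2}D^\ell(y)(W^{\ell+1})^\top g_i^{\ell+1}(y).$$
Let $\Phi_i(\theta;y,u)=\big(g_i^{\ell+1}(y)\otimes f^\ell(y,u)\big)_{\ell=0}^L$. Then
$$\partial_\theta v_{\theta,i}(y)=\Phi_i(\theta;y,\tilde y),\qquad\partial_\theta\operatorname{tr}J_\theta(y)=\sum_{i\le d}\Phi_i(\theta;y,\mathbf e_i).$$

With probability tending to one, all initial matrices have operator norm at most $3\sqrt m$. On this event, the vectors above are bounded by a constant, uniformly for $|\theta-\theta_0|\le\sqrt m$, $y\in\overline\Omega$ and bounded $u$.

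Let $\Sigma_\ell=|\tilde x||\tilde y|\kappa_\ell(\hat x\cdot\hat y)$. Let $\partial_u$ denote differentiation in $\tilde y\in\mathbb R^{d+1}$ along $u$. We claim that, for fixed $x,y,u,R$,
$$\big\langle\Phi_i(\theta;x,\tilde x),\Phi_j(\theta';y,u)\big\rangle\longrightarrow\delta_{ij}\sum_{\ell=0}^Lq_\ell\,\partial_u\Sigma_\ell\tag{9}$$
in probability, uniformly over $\theta,\theta'$ within distance $R$ of $\theta_0$.

*Forward vectors at initialization.* Condition on the layers before $\ell$, and apply $W^\ell$ to $f^{\ell-1}(x,\tilde x)$, $f^{\ell-1}(y,\tilde y)$ and $f^{\ell-1}(y,u)$. The coordinates form independent copies of a centered Gaussian triple $(X,Y,U)$, whose covariance is the Gram matrix of these vectors. By Chebyshev's inequality,
$$\langle f^\ell(x,\tilde x),f^\ell(y,u)\rangle=\mathbb E[\sigma(X)\sigma'(Y)U]+o_P(1).$$
The expectation is the derivative of $\mathbb E[\sigma(X)\sigma(Y+\epsilon U)]$ at $\epsilon=0$. The arc-cosine formula [4] gives
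$$\mathbb E[\sigma(X)\sigma(Y)]=(\mathbb EX^2\,\mathbb EY^2)^{1/2}\kappa(\operatorname{corr}(X,Y)),$$
and $\kappa\in C^1[-1,1]$. Induction on $\ell$, including the case $x=y$, and the chain rule show that the inner product tends to $\partial_u\Sigma_\ell$. Likewise,
$$m^{-1}\operatorname{tr}\big(D^\ell(x)D^\ell(y)\big)\to\kappa'(\kappa_{\ell-1}).$$

*Backward vectors at initialization.* Let
$$P^\ell=D^L(m^{-1/2}W^L)D^{L-1}\cdots(m^{-1/2}W^{\ell+1})D^\ell .$$
Conditioning on the hidden layers and applying Chebyshev's inequality to $W^{L+1}$ gives
$$\langle g_i^\ell(x),g_j^\ell(y)\rangle=\delta_{ij}\,m^{-1}\operatorname{tr}\big(P^\ell(x)P^\ell(y)^\top\big)+o_P(1).$$
For $2\le n\le L$, let $\Pi^n$ project onto the span of $f^{n-1}(x,\tilde x)$ and $f^{n-1}(y,\tilde y)$. Keeping the gates, replace $W^n$ in this trace by $W^n(I-\Pi^n)+\overline W^n\Pi^n$, where $\overline W^n$ is an independent copy. Each change has rank at most two, so the normalized trace changes by $O_P(1/m)$.

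By successive conditioning, the new matrices are independent standard Gaussian matrices, jointly independent of all gates at $x$ and $y$. For such a matrix $W$, independent of $B$ and of a diagonal $D$ with operator norms $O_P(1)$, Chebyshev's inequality gives
$$m^{-2}\operatorname{tr}(DWBW^\top)=(m^{-1}\operatorname{tr}D)(m^{-1}\operatorname{tr}B)+o_P(1).$$
Removing one layer at a time, the backward inner product tends to $\delta_{ij}q_{\ell-1}$. This proves (9) at $\theta_0$.

*Stability.* Within distance $R$ of $\theta_0$, each $z^\ell(y)$ changes by at most $CR$ in Euclidean norm. For every $\epsilon>0$, the number of changed gates in layer $\ell$ is therefore at most
$$\#\{i:|z_i^\ell(y)|\le\epsilon\text{ at }\theta_0\}+C^2R^2/\epsilon^2 .$$
Letting $m\to\infty$ and then $\epsilon\to0$ shows that this number is $o_P(m)$, uniformly on the ball.

At $\theta_0$, the gates act on the vectors $W^\ell f^{\ell-1}$ and $(W^{\ell+1})^\top g_i^{\ell+1}$. Conditionally on the earlier layers, respectively on all hidden layers, their coordinates are centered Gaussians. The variances are uniformly bounded with probability tending to one. So the fourth powers of the coordinates sum to $O_P(m)$.

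By Cauchy–Schwarz, any $o_P(m)$ of these coordinates carry squared norm $o_P(m)$. The matrices $m^{-1/2}W^\ell$ change by at most $R/\sqrt m$. Induction through the layers shows that every $f^\ell$ and $g_i^\ell$ changes by $o_P(1)$. This proves (9).

*The dynamics.* We have $\mathbb E\|v_{\theta_0}\|_p^2=d\,\mathbb E_p\rho^2$. The uniform bounds above give
$$|G(\theta)|\le C(1+\|v_\theta\|_p),\qquad\|v_\theta-v_{\theta_0}\|_p\le C|\theta-\theta_0|.$$
Hence $|\theta_k-\theta_0|=O_P(1)$ for fixed $k$.

Write $v_{\theta_{k+1}}(x)-v_{\theta_k}(x)$ as the integral of its derivative along the parameter segment, and insert (1) and (9). The errors in (9) are uniformly bounded on our event. By bounded convergence, their squares integrate to $o_P(1)$, with $x$ distributed as $p\,dx$ and $y$ as $p\,dy$ or $p\,dS$. Put $\Theta=\sum_\ell q_\ell\Sigma_\ell$ and $H=\sum_\ell q_\ell\nabla_y\Sigma_\ell$. Up to $o_P(1)$ in $L^2(p)$,
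$$v_{\theta_{k+1}}-v_{\theta_k}=-\eta\Big\{\int_\Omega p\big[\Theta\,(v_{\theta_k}-s^*)-H\big]dy+\int_{\partial\Omega}p\,\Theta\,\vec n\,dS\Big\}.$$
The boundary integral equals $\int_\Omega p(\nabla_y\Theta+\Theta s)\,dy$, and
$$\nabla_y\Theta-H=\rho(x)\rho(y)\,\nabla_y\psi(\hat x\cdot\hat y).$$
By the definition of $\mu$, the expression in braces is $K(v_{\theta_k}-v^*)-\xi$. Iterating proves the first assertion.

Finally, induction through the layers gives $\mathbb E|v_{\theta_0}(x)-v_{\theta_0}(y)|^2\le C|x-y|^2$, uniformly in $m$. So $\mathbb E\|v_{\theta_0}\|_{H^1(\Omega)}^2\le C$, and $v_{\theta_0}$ is tight in $L^2(p)$. The contractions $(I-\eta K)^k$ tend to zero uniformly on compact sets. This proves the second assertion. ∎

### A.5 Proof of Theorem 5.3

**Part (i).** The measure $\mu$ is nonzero, so Lemma A.1(b) gives
$$\int(\xi/\rho)\cdot d\mu=\|\mu\|_\psi^2>0.$$
As $\xi$ is continuous on $\overline\Omega$, it is nonzero in $L^2(p)$. For $0<\lambda\le\|K\|$, the multiplier $\eta\sum_{i<k}(1-\eta\lambda)^i$ increases to $1/\lambda$. The spectral theorem gives the claims about $\|\beta_k\|_p$.

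Suppose a Lipschitz field $w$ satisfies $\int_\Omega p\,w\cdot\nabla\phi=0$ for all $\phi\in C^\infty(\overline\Omega)$. Then $\nabla\cdot(pw)=0$ in $\Omega$ and $w\cdot\vec n=0$ on $\partial\Omega$. Taking $\phi=\log(\rho p)$ gives $\int(w/\rho)\cdot d\mu=0$. For $w=\beta_k$, this last integral is a polynomial in $\eta$ with linear coefficient $k\|\mu\|_\psi^2\neq0$. It vanishes for only finitely many $\eta$.

**Part (ii).** Put $\nu_k=\rho p\beta_k$ and $\xi_k=(I-\eta K)^k\xi=\xi-K\beta_k$. Then
$$T_\psi\mu=T_\vartheta\nu_k+\xi_k/\rho\quad\text{on }\Omega,\qquad\|\xi_k\|_p\to0 .\tag{10}$$
The sequence $\beta_k$ is gradient descent from zero on $\frac12\langle\beta,K\beta\rangle_p-\langle\xi,\beta\rangle_p$, so this quantity stays nonpositive. That is,
$$\tfrac12\|\nu_k\|_\vartheta^2\le(\nu_k,\mu)_\psi\le\|\nu_k\|_\vartheta\|\mu\|_\psi .$$
Also $\|\mu\|_{H^{-1}}\le C\|p\|_{L^2}$, and $T_\psi$ has order at most $-2$. Therefore
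$$\|\nu_k\|_\vartheta\le2\|\mu\|_\psi\le C\|p\|_{L^2}.$$

Let $E$ be the completion of $L^2(\Omega;\mathbb R^d)$ under $\|\cdot\|_\vartheta$. Let $\nu_\infty\in E$ represent the bounded functional $\nu\mapsto(\mu,\nu)_\psi$. It depends linearly on $p$ and has norm at most $C\|p\|_{L^2}$. By (10) and boundedness, $\nu_k\rightharpoonup\nu_\infty$ in $E$.

By Lemma A.1(c), the convergence also holds weakly in $H^{-d-1}$, where we identify $\nu_\infty$ with its image. Passing to the limit in (10) gives $T_\vartheta\nu_\infty=T_\psi\mu$ on $\Omega$. Set $\mathcal Rp=\mu-\nu_\infty$. Then
$$T_\vartheta(\mathcal Rp)=T_\chi\mu\quad\text{on }\Omega .$$
The operator $T_\chi$ gains two more derivatives than $T_\vartheta$. For $U\Subset U'\Subset\Omega$, (6) therefore gives
$$\|\mathcal Rp\|_{H^1(U)}\le C\big(\|T_\chi\mu\|_{H^{d+2}(U')}+\|\mathcal Rp\|_{H^{-d-1}}\big)\le C_U\|p\|_{L^2}.$$
The definition of $\mathcal R$ and this bound do not use positivity of $p$, so $\mathcal R$ extends to $L^2(\Omega)$. Finally, on $\Omega$,
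$$\rho p\,(v^*+\beta_k)\longrightarrow\rho ps^*-\rho\nabla p+\nabla(\rho p)-\mathcal Rp=\rho p\,\nabla\log(\rho p^*)-\mathcal Rp .$$

**Part (iii).** We show that the surface part of $\mu$ makes $T_\psi\mu$ too singular for $\nu_k$ to stay bounded in (10).

Rotations preserve the kernels. We may therefore assume that locally $\Omega=\{x_d>\zeta(x')\}$, with $\zeta$ smooth. On this patch, the surface part of the last component $\mu_d$ is $\rho p\,dy'$. Let $S$ be the image under $T_\psi$ of the whole surface part of $\mu_d$.

By the proof of Lemma A.1(a), near the diagonal,
$$\partial_{x_d}^{d+1}\psi(\hat x\cdot\hat y)=-\tfrac{aL(L+1)}2\,(\partial_d^{d+1}N_x)(x-y)+O(|x-y|^{1-d}),$$
where $N_x$ is the norm of the spherical metric at $x$. The leading term is homogeneous of degree $-d$.

Put $x_0=(x',\zeta(x'))$ and $x=x_0+\tau\mathbf e_d$. The remainder integrates over the surface to $O(\log(1/\tau))$, and distant points contribute $O(1)$. In the leading term, substitute $y'=x'-\tau z$. After multiplication by $\tau$, the integrand is dominated by $C(1+|z|)^{-d}$. Hence $\tau\,\partial_d^{d+1}S(x)$ is bounded on a smaller patch, and as $\tau\downarrow0$ it tends to
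$$M(x')=-\tfrac{aL(L+1)}2(\rho p)(x_0)\int_{\mathbb R^{d-1}}(\partial_d^{d+1}N_{x_0})\big(z,\,1+\nabla\zeta(x')\cdot z\big)\,dz .$$

We claim that the continuous function $M$ does not vanish. A linear change of variables makes $N_{x_0}$ Euclidean and the hyperplane of integration horizontal. The direction of differentiation remains transversal. Every term containing a horizontal derivative integrates to zero, because it is a derivative of a function that is $O(|z|^{1-d})$. So $M(x')$ is a nonzero multiple of $I(\frac12)$, where
$$I(\lambda)=\int_{\mathbb R^{d-1}}\partial_\tau^{d+1}(|z|^2+\tau^2)^\lambda\Big|_{\tau=1}dz .$$
This integral is analytic for $\operatorname{Re}\lambda<1$. For very negative $\lambda$, we may integrate before differentiating, which gives
$$I(\lambda)=\pi^{(d-1)/2}\,\frac{\Gamma\big(-\lambda-\frac{d-1}2\big)}{\Gamma(-\lambda)}\prod_{i=0}^d(2\lambda+d-1-i).$$
The formula extends by analytic continuation. At $\lambda=\frac12$ the product has a simple zero. For even $d$, it is cancelled by the simple pole of $\Gamma$ at $-d/2$. Thus $I(\frac12)\ne0$. For example, $I(\frac12)=-2$ when $d=2$.

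Now let
$$\phi_\delta(x)=\phi_1(x')\,\phi_2\big((x_d-\zeta(x'))/\delta\big).$$
Here $\phi_1,\phi_2$ are nonzero, nonnegative smooth bumps, supported in a small ball of the patch and in $(1,2)$ respectively. Then
$$\|\phi_\delta\|_{L^2}\le C\delta^{1/2},\qquad\|\partial_d^{d+1}\phi_\delta\|_{L^2}\le C\delta^{1/2-(d+1)},$$
and, as $\delta\to0$,
$$\int\phi_\delta\,\partial_d^{d+1}S\ \longrightarrow\ \int\phi_1M\,dx'\int\frac{\phi_2(\tau)}\tau\,d\tau\ \neq\ 0 .$$
The operators $\partial_d^{d+1}T_\psi$ and $\partial_d^{d+1}T_\vartheta$ are bounded on $L^2(\Omega)$. So the absolutely continuous part of $\mu_d$ contributes only $O(\delta^{1/2})$. Testing the last component of (10) against $\partial_d^{d+1}\phi_\delta$ gives, for small $\delta$,
$$c\le C\delta^{1/2}\big(\|\beta_k\|_p+\delta^{-(d+1)}\|\xi_k\|_p\big).$$
On the spectrum of $K$ we have $(1-\eta\lambda)^k\le\frac1k\sum_{i<k}(1-\eta\lambda)^i$, so $\|\xi_k\|_p\le\|\beta_k\|_p/(\eta k)$. Choosing $\delta=(\eta k)^{-1/(d+1)}$ completes the proof. ∎

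### A.6 Proof of Proposition 5.4

Let $\sigma_h'$ be the continuous function that equals $\sigma'$ outside $[-h,h]$ and is affine inside. The correction in (2) is built from the vector
$$\big(m^{-1/2}(V_i\cdot w_i)\,\sigma_h''(z_i(y))\big)_{i\le m}.$$
For fixed $h$, its norm is bounded uniformly in $y$ with probability tending to one. For each $y$, it changes by $o_P(1)$ within distance $R$ of $\theta_0$. Indeed, the squared changes of $V_i\cdot w_i$ sum to $O_P(\log m)$, only $o_P(m)$ of the indicators change, and $\sum_i(V_i\cdot w_i)^4=O_P(m)$ at initialization.

The argument of Appendix A.4 therefore applies. By the law of large numbers and $\mathbb E[V_iV_i^\top]=I$, each step gains the term
$$\eta\int_\Omega p(y)\,(\tilde x\cdot\tilde y)\,\nabla_y\mathbb E\big[\sigma'(z(x))\,\sigma_h'(z(y))\big]dy,$$
where $z$ is a unit with standard Gaussian parameters. For $L=1$, the field $-\eta\xi$ is the same expression with $\sigma'$ in place of $\sigma_h'$. So $\xi$ is replaced by
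$$\xi^h(x)=\int_\Omega p(y)\,(\tilde x\cdot\tilde y)\,\nabla_y\mathbb E\big[\sigma'(z(x))\,(\sigma_h'-\sigma')(z(y))\big]dy .$$
The expectation is $O(h)$ uniformly, since $z(y)$ is Gaussian with variance at least one. Integrating by parts in $y$ gives $\|\xi^h\|_\infty\le Ch$. Hence $\|\beta_k^h\|_p\le Ch\eta k$. ∎

## B Limitations and Future Work

**The full sampler.** Our results concern the inner loop, with a plain network and gradient steps. The implementation in [19] uses Adam, a few inner steps per particle update, and a second network that adds an inward term. We do not analyze that combination, and we report no experiments. The convergence theorem of [19] is conditional on accurate training, so our results do not contradict it.

**The error norm.** On a bounded domain, Theorem 5.1 measures the boundary values and boundary Jacobian as well as the $L^2$ error. We do not know whether these boundary terms can be removed for all finite networks. Theorems 5.2 and 5.3 use $L^2(p)$ alone, but take the width to infinity first.

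**Odd dimensions and deeper corrections.** For odd $d$, the bias remains positive, but $I(\frac12)=0$ and our proof of divergence does not apply. Consistency of the band-wise correction is proved only for one hidden layer.
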